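# Primal-Dual Active-Set Methods with Partial Switching: Dimension-Free Convergence and the Best Possible Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study primal-dual active-set (PDAS) methods for strictly convex quadratic optimization problems with upper bounds on $n$ variables. Each iteration solves a reduced linear system and switches some of the indices whose primal or dual bounds are violated. Curtis and Han proved convergence of this framework under conditions of $M$-matrix type. We assume only that the eigenvalues of the Hessian lie in a known interval $[\mu,\kappa\mu]$. With exact solves, we prove that the best worst-case factor by which any switching rule can reduce a natural distance to the optimal partitions is exactly $(\kappa-1)/(\kappa+1)$ per iteration. We then analyze three rules. The first is guided by gradient projection and, with exact solves, attains this rate. The second consults only a running average of past subspace solutions. It reduces the violation by a factor $\varepsilon$ in $O(\kappa^2\log(2\kappa/\varepsilon))$ iterations and reaches an optimal partition in $O(n\kappa^2\log(2\kappa))$ iterations. The third switches each violated index with probability $1/(2\kappa)$. It converges linearly in mean square when the diagonal of the Hessian is sufficiently close to $\mu$. This gives global, mesh-independent convergence for linear-quadratic control problems with a compact solution operator, for every positive regularization parameter, on all sufficiently fine meshes. All three rules allow a fixed relative residual in the linear solves that depends only on $\kappa$.

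**Key words.** convex quadratic optimization, primal-dual active-set methods, block principal pivoting, iteration complexity, inexact Newton methods, mesh independence

**AMS subject classifications.** 49M15, 65K05, 65K15, 90C20, 90C33

## 1. Introduction.

Primal-dual active-set (PDAS) methods, also called block principal pivoting methods, are widely used for bound-constrained quadratic optimization problems (BQPs) [8, 11, 12]. An iterate is a partition of the variables into an active and an inactive set. One reduced linear system yields a primal-dual *subspace solution*, and indices at which this solution violates a bound change sides. The basic method switches every violated index. It converges when the Hessian is close to an $M$-matrix [8], but in general it can cycle [1], even on a strictly convex problem in three variables [3].

Curtis and Han [2] studied the framework in which *any* nonempty subset of the violated indices may be switched. They used this freedom to allow inexact solves, under assumptions on the Hessian like those in [8]. We ask whether the same freedom can remove those assumptions, and how fast the resulting methods can be.

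Several rules are known to terminate on every strictly convex BQP. Murty's least-index rule [14] does so, but can take exponentially many steps [5]. Júdice and Pires [11] use that rule as a safeguard for block steps. Schmelzer and Stoll [18] extend their method to inexact solves whose errors are small relative to the margins of the sign tests. Gu and Gao [7] switch random subsets and prove termination with probability one. Other approaches introduce auxiliary constrained subproblems [3, 10]. Polynomial bounds are available for special classes such as $M$-matrices [6], and a rule that already knows the solution needs at most $n$ steps [6, 19]. For general strictly convex BQPs, we know of no earlier rule that consults only subspace solutions and has either a dimension-free rate or an iteration bound polynomial in $n$ and the condition number $\kappa$.

Our contributions are as follows. They assume known bounds on the spectrum of the Hessian.

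1. We determine the best worst-case rate of the framework with exact solves. It is $(\kappa-1)/(\kappa+1)$, the classical rate of steepest descent (Theorem 3), and an implementable rule attains it (Theorem 4). The lower bound applies even to rules that know the solution. Thus no switching rule can match the $\sqrt\kappa$ dependence of accelerated gradient methods.
2. We give a rule that switches a violated index only if a running average of past subspace solutions agrees. It stores one extra vector and needs no line search, function value, or additional product with the Hessian. On every strictly convex problem with upper bounds, it converges at a dimension-free linear rate and finds an optimal partition in $O(n\kappa^2\log(2\kappa))$ iterations (Theorem 6). The linear dependence on $n$ cannot be improved.
3. We show that switching a small random fraction of the violated indices, with no memory, gives a dimension-free rate under a condition on the diagonal of the Hessian (Theorem 7). Fine discretizations of control problems with a compact solution operator satisfy this condition for every positive regularization parameter (Corollary 8).

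Two remarks put these results in context. First, dimension-free linear rates are well known *outside* the pivoting framework [4, 15], and semismooth Newton methods can be globalized by a line search on a smooth merit function [9, 17, 20]. Such methods choose their active sets from points other than subspace solutions. We do not claim a better arithmetic complexity than theirs. Our results concern what can be achieved by switching violated indices alone, and we use the dual merit function of [9, 20] only in proofs. Second, [2, Example 11] shows that an arbitrarily small residual can produce false violations. Our analysis tolerates both false and missed violations, so it requires no nondegeneracy assumption.

Section 2 introduces the framework and states its best possible rate. Section 3 analyzes the three rules, section 4 treats optimal control, and section 5 concludes. The lower bound is proved in Appendix A.

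**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\|v\|_K^2:=v^TKv$ for $K\succeq0$. We write $[v]_+$ for the componentwise positive part of $v$ and $e_i$ for the $i$th unit vector. For an index set $\mathcal S$, the vector $v_{\mathcal S}$ agrees with $v$ on $\mathcal S$ and is zero elsewhere.

## 2. Fundamentals.

Consider the problem

$$
\text{(BQP)}\qquad \min_{x\in\mathbb R^n}\ c^Tx+\tfrac12x^TRx\quad\text{s.t.}\quad x\le u .
$$

The equality-constrained problems of [2] take this form when their free variables are eliminated, with $R$ the reduced Hessian.

**Assumption 1.** The matrix $R$ is symmetric, and $\mu I\preceq R\preceq\kappa\mu I$ for known $\mu>0$ and $\kappa>1$.

This assumption is in force throughout. We divide the objective by $\mu$, so that $\mu=1$, and define

$$
K:=R-I,\qquad \nu:=\frac{\kappa+1}{\sqrt\kappa},\qquad \rho:=\frac{\kappa-1}{\kappa+1}.
$$

Then $0\preceq K\preceq(\kappa-1)I$, $\nu\le2\sqrt\kappa$, and $\rho^2=1-4/\nu^2$.

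In terms of the slack $s:=u-x$ and $q:=-c-Ru$, the optimality conditions are $z=Rs+q$ and $\min\{s,z\}=0$. Let $(s^*,z^*)$ be their unique solution. With the *predictor*

$$
p(s):=s-(Rs+q)=-Ks-q,
$$

these conditions read $s=[p(s)]_+$.

Given a partition $(\mathcal A,\mathcal I)$ of $\{1,\dots,n\}$, let $\Theta$ be the diagonal matrix with $\Theta v=v_{\mathcal I}$. The *subspace solution* $(s,z)$ is determined by $s_{\mathcal A}=0$, $z_{\mathcal I}=0$, and $z=Rs+q$. Its predictor $p=s-z$ satisfies $s=\Theta p$. The *violated set* and the *violation vector* are

$$
\mathcal V:=\{i\in\mathcal I:p_i<0\}\cup\{i\in\mathcal A:p_i>0\},\qquad g:=G_\Theta(p):=[p]_+-\Theta p. \tag{1}
$$

Thus $g_i=|p_i|$ on $\mathcal V$ and $g_i=0$ elsewhere. Each component of $G_\Theta$ is a 1-Lipschitz function of the corresponding variable. The partition is *optimal* if $s=s^*$, or equivalently if $g=0$.

An *inexact subspace solution* is any $\tilde s$ with $\tilde s_{\mathcal A}=0$. Its residual is $\tilde r:=\Theta(R\tilde s+q)$. We set $\tilde p:=p(\tilde s)$ and define $\tilde{\mathcal V}$ and $\tilde g$ from $\tilde p$ as in (1). Then

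$$
\tilde s=\Theta\tilde p+\tilde r\qquad\text{and}\qquad \min\{\tilde s,R\tilde s+q\}=\tilde s-[\tilde p]_+=\tilde r-\tilde g. \tag{2}
$$

We accept an inexact solution when

$$
\|\tilde r\|\le\eta\|\tilde g\|,\qquad\text{where } \eta\in\big[0,\tfrac1{30}\kappa^{-3/2}\big]\text{ is fixed}. \tag{3}
$$

**Algorithm 1.** PDAS framework with partial switching.

1. Input a partition $(\mathcal A,\mathcal I)$, a parameter $\eta$ as in (3), and $\varepsilon_{opt}\ge0$.
2. Improve $\tilde s$ until $\|\tilde r-\tilde g\|\le\varepsilon_{opt}$ or (3) holds. If $\|\tilde r-\tilde g\|\le\varepsilon_{opt}$, return $u-\tilde s$.
3. Choose $\mathcal C\subseteq\tilde{\mathcal V}$.
4. Move each index in $\mathcal C$ to the other side of the partition, and go to step 2.

For $\eta=0$ this is [2, Algorithm 1], except that we permit $\mathcal C=\emptyset$. Such an iteration needs no new solve, but we include it in our counts.

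For the analysis we take $\varepsilon_{opt}=0$. We assume that the linear solver drives $\tilde r$ to zero, and that it solves exactly if $\eta=0$. Step 2 then ends at every suboptimal partition, because $g\ne0$ there. Lemma 2(b) below shows that an optimal partition is never left. Once one is reached, we regard the sequence of partitions as constant.

To measure progress, define the set of *misplaced* indices and their total weight by

$$
\mathcal W:=\{i\in\mathcal A:s_i^*>0\}\cup\{i\in\mathcal I:z_i^*>0\},\qquad
\omega:=\sqrt\kappa\,s^*+z^*,\qquad D:=\|\omega_{\mathcal W}\|.
$$

We write $D_k$ for the value of $D$ after $k$ iterations. The next lemma shows that $D$ is equivalent to the usual error measures. It also shows that a fixed share of the misplaced weight is always violated. Set

$$
\rho_\eta:=\big(1-(2/\nu-2\kappa\eta)^2\big)^{1/2}.
$$

Since $2/\nu\ge\kappa^{-1/2}$, we have $\rho=\rho_0\le\rho_\eta\le(1-\frac1{2\kappa})^{1/2}$.

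**Lemma 2.** *For any partition and any inexact subspace solution satisfying (3), the following hold:*

(a) $D\le(\kappa\|s-s^*\|^2+\|z-z^*\|^2)^{1/2}\le\nu D$.

(b) $\|\tilde s-s\|\le\eta\|\tilde g\|$, $\ \|\tilde p-p\|\le2\sqrt\kappa\,\eta\|g\|$, *and* $\ D/(3\kappa)\le\|\tilde g\|\le4\sqrt\kappa\,D$.

(c) $\|\omega_{\mathcal W\setminus\tilde{\mathcal V}}\|\le\rho_\eta D$.

*Proof.* Let $E$ be the middle quantity in (a). Since $(R-I)(\kappa I-R)\succeq0$ and $z-z^*=R(s-s^*)$,

$$
E^2\le\nu\sqrt\kappa\,(s-s^*)^T(z-z^*).
$$

Put $b:=\sqrt\kappa\,s+z$ and $h:=[-b]_+$, so that $g\le h\le\sqrt\kappa\,g$. Consider the two numbers $\sqrt\kappa(s_i-s_i^*)$ and $z_i-z_i^*$. For $i\in\mathcal W$ they are $-\omega_i$ and $b_i$, in some order. For $i\notin\mathcal W$ they are $0$ and $b_i-\omega_i$, and $|b_i-\omega_i|\ge h_i$. Hence

$$
D^2+\|h\|^2\le E^2\le\nu\,\omega_{\mathcal W}^Th\le\nu D\|h\|. \tag{4}
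$$

This proves (a). It also gives $D/\nu\le\|h\|\le\nu D$, and therefore $D/(2\kappa)\le\|g\|\le2\sqrt\kappa D$.

The vector $v:=\tilde s-s$ is supported on $\mathcal I$, so $v^TRv=v^T\tilde r$. It follows that $\|v\|\le\|\tilde r\|$ and $\|Kv\|^2\le\kappa\,v^TRv\le\kappa\|\tilde r\|^2$. Thus

$$
\|\tilde g-g\|\le\|\tilde p-p\|\le\sqrt\kappa\,\eta\|\tilde g\|\le\tfrac12\|\tilde g\|.
$$

Consequently $\frac23\|g\|\le\|\tilde g\|\le2\|g\|$, and (b) follows.

For (c) we may assume $D>0$, so that $h\ne0$. Since $\tilde g$ vanishes outside $\tilde{\mathcal V}$, the part of $h$ outside $\tilde{\mathcal V}$ has norm at most $\sqrt\kappa\|g-\tilde g\|\le2\kappa\eta\|h\|$. By (4),

$$
2D\|h\|\le\nu\,\omega_{\mathcal W}^Th\le\nu\big(\|\omega_{\mathcal W\cap\tilde{\mathcal V}}\|+2\kappa\eta D\big)\|h\|.
$$

Hence $\|\omega_{\mathcal W\cap\tilde{\mathcal V}}\|\ge(2/\nu-2\kappa\eta)D$, which is equivalent to (c). ∎

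The factor $\rho$ is exactly the limit of what the framework can achieve.

**Theorem 3.** *Fix $\kappa>1$ and let $\eta=0$.*

(a) *For every instance satisfying Assumption 1 and every initial partition, some run of Algorithm 1 has $D_k\le\rho^kD_0$ for all $k$.*

(b) *For every $m\ge2$, there are an instance with $n=2m$ satisfying Assumption 1 and a suboptimal initial partition such that every run of Algorithm 1 has $D_k\ge\rho^kD_0$ for all $k<m$.*

Part (a) follows from Lemma 2(c) by choosing $\mathcal C=\mathcal V\cap\mathcal W$. Part (b) is proved in Appendix A. Since $\ln(1/\rho)\le2/(\kappa-1)$, every rule with exact solves needs at least $\frac{\kappa-1}{2}\ln(1/\varepsilon)$ iterations in the worst case to reduce $D$ by a factor $\varepsilon$. Every such rule also needs at least $n/2$ iterations to reach an optimal partition on the instances in (b).

## 3. Algorithm descriptions.

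The choice in Theorem 3(a) requires the solution. In this section we give three implementable choices for step 3. The first two maintain a *guide* $y\in\mathbb R^n$ and switch a violated index only when the guide has the same sign as the predictor:

$$
\mathcal C=\{i\in\tilde{\mathcal V}:\tilde p_iy_i>0\}. \tag{5}
$$

### 3.1. A rule with the best possible rate.

Gradient projection has long been used to predict active sets [13]. Here it serves only to veto switches. Let $t:=2/(\kappa+1)$ and $T(v):=v-t(Rv+q)$.

**Algorithm 2.** Guided switching (step 3 of Algorithm 1).

1. In the first iteration, set $y\leftarrow T(\tilde s)$.
2. Choose $\mathcal C$ by (5).
3. Apply the update $y\leftarrow T([y]_+)$ twice.

**Theorem 4.** *Under Assumption 1 and (3), from any initial partition, Algorithm 2 yields*

$$
D_k\le4\kappa^{3/2}\rho_\eta^{\,k}D_0\qquad\text{for all }k.
$$

*Proof.* Let $y^*:=T(s^*)=s^*-tz^*$, so that $[y^*]_+=s^*$. The map $T$ is $\rho$-Lipschitz, and Lemma 2(a)–(b) gives $\|\tilde s^0-s^*\|\le3D_0$. The guide used in iteration $k$ therefore satisfies $\|y^k-y^*\|\le3\rho^{2k+1}D_0$.

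Consider an index that is misplaced after this iteration. Either it lies in $\mathcal W\setminus\tilde{\mathcal V}$, or the guide vetoed a correct switch, or the guide approved an incorrect one. In the last two cases $y_i^ky_i^*\le0$, so that $\omega_i\le\kappa|y_i^*|\le\kappa|y_i^k-y_i^*|$. Lemma 2(c) now gives

$$
D_{k+1}^2\le\rho_\eta^2D_k^2+9\kappa^2\rho^{4k+2}D_0^2.
$$

Since $\rho\le\rho_\eta$ and $\sum_{j\ge0}\rho^{2j}=\nu^2/4\le\kappa$, this recursion implies $D_k^2\le(1+9\kappa^3)\rho_\eta^{2k}D_0^2$. ∎

### 3.2. A rule that uses only subspace solutions.

The guide in Algorithm 2 converges on its own. Our next rule shows that no such outside help is needed, because an average of the predictors already computed will serve.

**Algorithm 3.** Averaged switching (step 3 of Algorithm 1). Fix $\sigma\in(0,1)$, set $\tau:=1/(8\kappa)$, and initialize $\gamma\leftarrow\infty$.

1. If $\|\tilde g\|\le\sigma\gamma$, then *restart*: set $y\leftarrow\tilde p$ and $\gamma\leftarrow\|\tilde g\|$.
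2. Choose $\mathcal C$ by (5).
3. Set $y\leftarrow(1-\tau)y+\tau\tilde p$.

At a restart, $\mathcal C=\tilde{\mathcal V}$. Algorithm 3 therefore coincides with the basic PDAS method for as long as each step reduces the violation by the factor $\sigma$.

The analysis uses the dual merit function

$$
\Phi(s):=\tfrac12\|s\|_K^2+\tfrac12\|[p(s)]_+\|^2,\qquad\nabla\Phi(s)=K\big(s-[p(s)]_+\big).
$$

The function $\frac12\|[\cdot]_+\|^2$ is convex with a 1-Lipschitz gradient, and $\|Kd\|^2\le(\kappa-1)\|d\|_K^2$. Hence

$$
\tfrac12\|d\|_K^2\le\Phi(s+d)-\Phi(s)-\nabla\Phi(s)^Td\le\tfrac\kappa2\|d\|_K^2. \tag{6}
$$

Since $\nabla\Phi(s^*)=0$, the minimum of $\Phi$ is $\Phi^*:=\Phi(s^*)$. Applying the left inequality in (6) at $s^*$, and minimizing it over $d$ at $s$, we obtain

$$
\tfrac12\|s-s^*\|_K^2\le\Phi(s)-\Phi^*\le\tfrac12\|s-[p(s)]_+\|_K^2. \tag{7}
$$

Because $p(\cdot)$ is affine, the guide always equals $p(\bar s)$, where $\bar s$ is the corresponding average of inexact subspace solutions. The partition need not agree with the signs of the guide, so we include their disagreement in the potential

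$$
\Psi:=\Phi(\bar s)-\Phi^*+\tfrac12\|G_\Theta(y)\|^2.
$$

**Lemma 5.** *Suppose that (3) holds and $0<\tau\le1/(8\kappa)$. Let $\Psi$ be the potential after step 1 of Algorithm 3, and let $\Psi^+$ be its value after the guide and the partition have been updated. Then*

$$
\Psi^+\le\Big(1-\frac{\tau}{5\kappa}\Big)\Psi\qquad\text{and}\qquad\|\tilde g\|^2\le\frac{6\kappa}{\tau}\Psi .
$$

*Proof.* Define

$$
d:=\tilde s-\bar s,\qquad\Delta:=\tilde p-y=-Kd,\qquad Q:=\|d\|_K^2,\qquad a:=[y]_+-\Theta\tilde p.
$$

Then $\|\Delta\|^2\le\kappa Q$. Let $\mathcal M$ be the support of $G_\Theta(y)$. We have $\|G_\Theta(y)\|=\|y_{\mathcal M}\|$ and $\mathcal C=\tilde{\mathcal V}\cap\mathcal M$. On $\tilde{\mathcal V}\setminus\mathcal C$ we have $\tilde p_iy_i\le0$, and hence $|\tilde p_i|\le|\Delta_i|$. It follows that

$$
\|\tilde g\|\le\|y_{\mathcal C}\|+\|\Delta\|. \tag{8}
$$

By (2), $\bar s-[y]_+=\tilde r-a-d$, so

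$$
\nabla\Phi(\bar s)^Td=a^T\Delta-\tilde r^T\Delta-Q. \tag{9}
$$

We bound $a^T\Delta$ componentwise.

- If $i\notin\mathcal M$, then $a_i=-\Theta_{ii}\Delta_i$, so $a_i\Delta_i=-a_i^2$.
- If $i\in\mathcal M\setminus\mathcal C$, then $i\notin\tilde{\mathcal V}$. Thus $a_i=[y_i]_+-[\tilde p_i]_+$, which gives $a_i\Delta_i\le-a_i^2$. Also $y_i\tilde p_i\le0$, so $y_i\Delta_i\le-y_i^2$.
- If $i\in\mathcal C$, then $a_i=|y_i|-\Theta_{ii}\Delta_i$. For either value of $\Theta_{ii}$, we get $a_i\Delta_i+a_i^2\le|y_i||\Delta_i|+y_i^2$.

Summing these bounds and using Young's inequality gives

$$
a^T\Delta\le-\|a\|^2+\tfrac14Q+(\kappa+1)\|y_{\mathcal C}\|^2.
$$

By (3) and (8),

$$
|\tilde r^T\Delta|\le\eta\big(\tfrac12\|y_{\mathcal C}\|^2+\tfrac32\kappa Q\big)\le\|y_{\mathcal C}\|^2+\tfrac14Q.
$$

Together with (6) and (9), these estimates yield

$$
\Phi(\bar s+\tau d)-\Phi(\bar s)\le\tau\big(-\|a\|^2-\tfrac12Q+3\kappa\|y_{\mathcal C}\|^2\big)+\tfrac12\tau^2\kappa Q. \tag{10}
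$$

Let $\Theta^+$ describe the new partition. The function $\frac12\|G_{\Theta^+}(\cdot)\|^2$ has a 1-Lipschitz gradient. At $y$, its value is $\frac12\|y_{\mathcal M\setminus\mathcal C}\|^2$ and its gradient is $y_{\mathcal M\setminus\mathcal C}$. By the second case above,

$$
\tfrac12\|G_{\Theta^+}(y+\tau\Delta)\|^2-\tfrac12\|G_\Theta(y)\|^2\le-\tfrac12\|y_{\mathcal C}\|^2-\tau\|y_{\mathcal M\setminus\mathcal C}\|^2+\tfrac12\tau^2\kappa Q. \tag{11}
$$

Adding (10) and (11) and using $\tau\kappa\le\frac18$, we find

$$
\Psi^+\le\Psi-\tau\Gamma,\qquad\text{where }\ \Gamma:=\|a\|^2+\tfrac38Q+\|y_{\mathcal M}\|^2. \tag{12}
$$

By (3) and (8), $\kappa\|\tilde r\|^2\le\frac1{18}(\|y_{\mathcal C}\|^2+Q)$. Hence (7) gives

$$
\Psi\le\tfrac32\big(\kappa\|\tilde r\|^2+\kappa\|a\|^2+Q\big)+\tfrac12\|y_{\mathcal M}\|^2\le5\kappa\Gamma.
$$

With (12), this proves the first claim. For the second, (8) gives $\|\tilde g\|^2\le6\kappa\Gamma$, while (12) and $\Psi^+\ge0$ give $\Gamma\le\Psi/\tau$. ∎

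**Theorem 6.** *Under Assumption 1 and (3), the following hold for Algorithm 3 from any initial partition.*

(i) *After each restart, another restart occurs or an optimal partition is reached within $\lceil40\kappa^2\ln(96\kappa^3/\sigma^2)\rceil$ iterations.*

(ii) *There are at most $n\big(1+\ln(17\kappa^{3/2})/\ln(1/\sigma)\big)$ restarts.*

*In particular, let $\sigma=1/(2\kappa)$ and $\varepsilon\in(0,1)$. Within $O(\kappa^2\log(2\kappa/\varepsilon))$ iterations, the algorithm reaches an optimal partition or an iterate with $\|\tilde g\|\le\varepsilon\|\tilde g^0\|$. It reaches an optimal partition within $O(n\kappa^2\log(2\kappa))$ iterations. The implied constants are absolute.*

*Proof.* At a restart, $\bar s=\tilde s$ and $\gamma=\|\tilde g\|$. By (2) and (7),

$$
\Psi\le\tfrac\kappa2(1+\eta)^2\gamma^2+\tfrac12\gamma^2\le2\kappa\gamma^2.
$$

Suppose that the next $j$ iterations bring neither a restart nor an optimal partition. By Lemma 5, the last of them has

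$$
\sigma^2\gamma^2<\|\tilde g\|^2\le96\kappa^3\exp\big(-j/(40\kappa^2)\big)\gamma^2.
$$

This proves (i).

For (ii) we count scales, in the spirit of strongly polynomial analyses such as [21]. Order the indices so that $\omega_1\le\dots\le\omega_n$, and put $P_j:=\sum_{i\le j}\omega_i^2$. At a suboptimal partition, $P_{j-1}<D^2\le P_j$ for some $j$. Then $\mathcal W$ contains an index that is at least $j$, so

$$
D^2\ge\max\{P_{j-1},\omega_j^2\}\ge P_j/2.
$$

By Lemma 2(b), $\|\tilde g\|$ therefore lies in one of $n$ fixed intervals, each with endpoint ratio at most $12\sqrt2\,\kappa^{3/2}\le17\kappa^{3/2}$. Each new value of $\gamma$ is at most $\sigma$ times the previous one, which proves (ii).

For $\sigma=1/(2\kappa)$, the bound in (i) is $O(\kappa^2\log(2\kappa))$ and the bound in (ii) is at most $6n$. Moreover, $\lceil\ln(1/\varepsilon)/\ln(2\kappa)\rceil$ restarts after the first reduce $\gamma$ by the factor $\varepsilon$. The remaining claims follow. ∎

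With exact solves, finite termination does not even require a value for $\kappa$. Omit all restarts after the first and use the weight $\tau_k=1/(k+1)$ in iteration $k$, so that $y$ is the arithmetic mean of the past predictors. If the run never ended, Lemma 5 would apply for all large $k$ and give $\Psi\to0$. Then $G_\Theta(y)\to0$ and, by (7), $y\to p(s^*)$. Hence $G_\Theta(p(s^*))\to0$. This vector takes finitely many values and has support $\mathcal W$, so $\mathcal W$ would eventually be empty, a contradiction.

### 3.3. A rule without memory.

Our last rule needs no guide. It is the generic random method of Gu and Gao [7] with a single, small probability.

**Algorithm 4.** Random switching (step 3 of Algorithm 1). Fix $\tau\in(0,1/(2\kappa)]$.

1. Include each $i\in\tilde{\mathcal V}$ in $\mathcal C$ with probability $\tau$, independently of the other indices and of the past.

The vector $g_{\mathcal C}$ is generally far from $\tau g$ in the Euclidean norm. If $K$ has a small diagonal, however, the two are close in the seminorm $\|\cdot\|_K$. A random partial switch then acts on $\Phi$ like a damped Newton step.

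**Theorem 7.** *Suppose that Assumption 1 and (3) hold and that*

$$
\max_iK_{ii}\le\frac{\tau}{180\kappa}. \tag{13}
$$

*Then, from any initial partition, the exact violation vectors of the partitions generated by Algorithm 4 satisfy*

$$
\mathbb E\|g^k\|^2\le7\kappa^2\Big(1-\frac{\tau}{6\kappa}\Big)^k\|g^0\|^2 .
$$

*Proof.* Consider an iteration at a suboptimal partition, and condition on everything that precedes the draw of $\mathcal C$. Let $s,p,g$ and $s^+,p^+,g^+$ be the *exact* quantities for the current and next partitions.

Define $f:=((I-2\Theta)p)_{\tilde{\mathcal V}}$, so that $(\Theta^+-\Theta)p=f_{\mathcal C}$. The vectors $f$ and $g$ can differ only on the symmetric difference of $\mathcal V$ and $\tilde{\mathcal V}$. There we have $|f_i-g_i|=|p_i|\le|p_i-\tilde p_i|$. Lemma 2(b) thus gives $\|f-g\|\le\|g\|/(15\kappa)$. Let $\xi:=f_{\mathcal C}-\tau g$. By independence and (13),

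$$
\begin{aligned}
X:=\mathbb E\|\xi\|_K^2&=\tau^2\|f-g\|_K^2+\tau(1-\tau)\sum_iK_{ii}f_i^2\\
&\le\frac{\tau^2}{\kappa}\Big(\frac1{225}+\frac{(16/15)^2}{180}\Big)\|g\|^2\le\frac{\tau^2}{90\kappa}\|g\|^2.
\end{aligned} \tag{14}
$$

Put $d:=s^+-s$ and $\Delta:=p^+-p=-Kd$. From $s=\Theta p$ and $s^+=\Theta^+p^+$ we get $f_{\mathcal C}=d-\Theta^+\Delta$. Hence

$$
Q:=f_{\mathcal C}^TKd=\|d\|_K^2+\|\Theta^+\Delta\|^2.
$$

We have $\nabla\Phi(s)=-Kg$, $\ \xi^TKd\le\|\xi\|_K^2+Q/4$, and $\kappa/2\le1/(4\tau)$. Therefore (6) gives

$$
\Phi(s^+)-\Phi(s)\le-\frac{Q-\xi^TKd}{\tau}+\frac{Q}{4\tau}\le-\frac{Q}{2\tau}+\frac{\|\xi\|_K^2}{\tau}. \tag{15}
$$

By the Cauchy–Schwarz inequality, $\|f_{\mathcal C}\|_K\le\|d\|_K+\sqrt{\kappa-1}\,\|\Theta^+\Delta\|\le\sqrt{\kappa Q}$. Thus (7) yields

$$
\Phi(s)-\Phi^*\le\tfrac12\|g\|_K^2\le\frac{\kappa Q+\|\xi\|_K^2}{\tau^2}. \tag{16}
$$

We next bound the new violation. For fixed $p$, switching an index in $\mathcal V$ removes its violation, while switching an index outside $\mathcal V$ creates a violation of size $|p_i|$. Therefore

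$$
\mathbb E\|G_{\Theta^+}(p)\|^2=(1-\tau)\|g\|^2+\tau\|f-g\|^2\le\big(1-\tfrac{224}{225}\tau\big)\|g\|^2.
$$

Since $\|g^+\|\le\|G_{\Theta^+}(p)\|+\|\Delta\|$ and $\|\Delta\|^2\le\kappa Q$, Young's inequality gives

$$
\begin{aligned}
\mathbb E\|g^+\|^2&\le\Big(1+\frac\tau2\Big)\mathbb E\|G_{\Theta^+}(p)\|^2+\Big(1+\frac2\tau\Big)\kappa\,\mathbb EQ\\
&\le\Big(1-\frac\tau3\Big)\|g\|^2+\frac{3\kappa}{\tau}\mathbb EQ.
\end{aligned} \tag{17}
$$

Let $\Lambda:=\Phi(s)-\Phi^*+\|g\|^2/(12\kappa)$. Using first (15) and (17), then (16), and finally (14), we obtain

$$
\begin{aligned}
\mathbb E\Lambda^+-\Lambda&\le-\frac{\mathbb EQ}{4\tau}+\frac X\tau-\frac{\tau\|g\|^2}{36\kappa}\\
&\le-\frac{\tau}{4\kappa}\big(\Phi(s)-\Phi^*\big)+\frac{5X}{4\tau}-\frac{\tau\|g\|^2}{36\kappa}\\
&\le-\frac{\tau}{4\kappa}\big(\Phi(s)-\Phi^*\big)-\frac{\tau\|g\|^2}{72\kappa}\ \le\ -\frac{\tau}{6\kappa}\Lambda.
\end{aligned}
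$$

At an optimal partition, $\Lambda=\Lambda^+=0$, so the same inequality holds. Finally, $\|g\|^2\le12\kappa\Lambda\le7\kappa^2\|g\|^2$ by (7). Iterating the contraction proves the theorem. ∎

## 4. Optimal control problems.

Let $\Omega$ have finite measure, let $S$ be a compact linear operator from $L^2(\Omega)$ to a Hilbert space, and let $\beta>0$. Consider

$$
\min_v\ \tfrac12\|Sv-y_d\|^2+\tfrac\beta2\|v-v_d\|_{L^2(\Omega)}^2\quad\text{s.t.}\quad v\le\psi. \tag{18}
$$

The distributed and boundary control problems in [2, section 5] both have this form. Global convergence results for the undamped method typically require $\beta$ to be large. For example, [9] assumes $\beta>\frac43\|S\|^2$.

Discretize the control and its bound by piecewise constants on cells whose largest measure tends to zero as $h\to0$. Replace $S$ by uniformly bounded operators $S_h$ with $\|S_h-S\|\to0$. Use as a basis the $L^2$-normalized indicator functions $\varphi_i$ of the cells, so that Euclidean norms are $L^2$ norms.

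**Corollary 8.** *Fix any $\beta>0$ and any $\kappa>1$ with $\kappa\ge1+\sup_h\|S_h\|^2/\beta$. Let the solves satisfy (3).*

(i) *The bounds of Theorems 4 and 6 hold on every mesh with this $\kappa$.*

(ii) *There is $h_0>0$, independent of $y_d$, $v_d$, $\psi$, and the initial partition, such that for $h\le h_0$ Algorithm 4 with $\tau=1/(2\kappa)$ satisfies*

$$
\mathbb E\|g^k\|^2\le7\kappa^2\exp\big(-k/(12\kappa^2)\big)\|g^0\|^2. \tag{19}
$$

(iii) *For distributed Poisson control on the unit square with homogeneous Dirichlet conditions, discretized by the five-point scheme, (19) holds with $\kappa=1+1/(64\beta)$ whenever $h^2\le\beta/(72\kappa^2)$.*

*Proof.* With $\mu=\beta$ we have $K_{ij}=\langle S_h\varphi_i,S_h\varphi_j\rangle/\beta$, which proves (i).

Normalized indicators of sets of vanishing measure converge weakly to zero. Since $S$ is compact and $\|S_h-S\|\to0$, it follows that $\max_iK_{ii}\to0$. Thus (13) holds for small $h$, which proves (ii).

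In (iii), $K=L_h^{-2}/\beta$, where $L_h$ is the five-point discretization of the negative Laplacian. Its eigenvalues are

$$
\lambda_{jl}=\frac4{h^2}\Big(\sin^2\frac{j\pi h}2+\sin^2\frac{l\pi h}2\Big)\ge4(j^2+l^2)\ge8jl,\qquad1\le j,l<1/h.
$$

The entries of the corresponding orthonormal sine eigenvectors are at most $2h$ in magnitude. Hence $\|K\|\le1/(64\beta)$ and

$$
K_{ii}\le\frac{4h^2}{64\beta}\Big(\frac{\pi^2}6\Big)^2\le\frac{h^2}{5\beta}\le\frac1{360\kappa^2},
$$

which is (13) for $\tau=1/(2\kappa)$. ∎

The mesh condition in (iii) is restrictive for small $\beta$, and the grids in the experiments of [2] do not satisfy it. Part (i) has no such restriction.

## 5. Conclusion.

A suitable choice of which violated indices to switch removes the need for $M$-matrix structure in PDAS methods. For strictly convex problems with upper bounds and known spectral bounds, we obtained dimension-free linear rates with inexact solves and without nondegeneracy assumptions. With exact solves, the best worst-case rate of any rule is $(\kappa-1)/(\kappa+1)$. On sufficiently fine discretizations of compact control problems, independent random choices already give a mesh-independent rate.

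A gap remains. Our bounds for the two rules that use only subspace solutions grow like $\kappa^2$, while the lower bound grows like $\kappa$. We do not know whether a rule as simple as Algorithm 3 can close it. All results here are worst-case bounds, and we have not tested the rules numerically.

## Appendix A. Proof of Theorem 3(b).

We construct an instance in which violations advance by one layer per iteration. Similar locality underlies lower bounds for first-order methods [15] and the peeling effect for obstacle problems [16]. Those arguments use a sparse Hessian. Here it is a *principal pivot transform* of the Hessian that is sparse, which allows the solution to decay at the slow rate $\rho$.

*A one-directional chain.* Define $a\in\mathbb R^m$ by $a_j:=\sqrt{1-\rho^2}\,\rho^{j-1}$ for $j<m$ and $a_m:=\rho^{m-1}$. Then

$$
\sum_{j>k}a_j^2=\rho^{2k}\qquad\text{for }0\le k<m. \tag{20}
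$$

Let $N\in\mathbb R^{m\times m}$ have first row zero, $j$th row $e_{j-1}^T$ for $1<j<m$, and last row $\sqrt{1-\rho^2}\,e_{m-1}^T+\rho e_m^T$. Its nonzero rows are orthonormal, so $\|N\|=1$. Direct substitution gives $(I-\rho N)a=a_1e_1$.

Set $B:=\frac\nu2(I-\rho N)$. If $w=Bv$ or $w=B^Tv$, then $\|w-\frac\nu2v\|\le\frac\nu2\rho\|v\|$. Since $\nu^2(1-\rho^2)=4$, squaring gives

$$
\|v\|^2+\|w\|^2\le\nu\,v^Tw. \tag{21}
$$

*Symmetrization.* Let $P:=(B+B^T)/2$ and $J:=(B-B^T)/2$. Both are tridiagonal, and $P\succ0$ by (21). The matrix

$$
M:=\begin{bmatrix}P&J\\J&P\end{bmatrix}
$$

acts as $B$ on vectors of the form $(v,v)$ and as $B^T$ on vectors of the form $(v,-v)$. These two invariant subspaces are orthogonal, so (21) also holds whenever $w=Mv$.

Let $f:=-Ba=-\frac\nu2a_1e_1$, and consider the affine relation

$$
(w',w'')=M(v',v'')+(f,f). \tag{22}
$$

Exchange the roles of the variables in the second block by setting $\sqrt\kappa\,s:=(v',w'')$ and $z:=(w',v'')$. Solving the second block of (22) for $v''$ turns (22) into $z=Rs+q$ for a suitable $q$, where

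$$
R=\sqrt\kappa\begin{bmatrix}P-JP^{-1}J&JP^{-1}\\-P^{-1}J&P^{-1}\end{bmatrix}.
$$

This matrix is symmetric because $J^T=-J$. The exchange leaves both sides of (21) unchanged, so

$$
\kappa\|d\|^2+\|Rd\|^2\le(\kappa+1)\,d^TRd\qquad\text{for all }d.
$$

Every eigenvalue $\lambda$ of $R$ therefore satisfies $(\lambda-1)(\lambda-\kappa)\le0$. Taking $u=0$ and $c=-q$, we obtain an instance of (BQP) satisfying Assumption 1 with $\mu=1$.

*The runs of Algorithm 1.* The solution corresponds to $v'=v''=a$ and $w'=w''=0$, so $\omega=(a,a)>0$. A partition sets either the $v$-variable or the $w$-variable of each index to zero. An index is misplaced exactly when the partition fixes its $v$-variable. Start with the first block active and the second block inactive. Then every index is misplaced, and $D_0^2=2$.

Call the $j$th indices of the two blocks *layer $j$*. We claim that after $k$ iterations no index in a layer beyond $k$ has been switched. This is clear for $k=0$. If it holds for $k$, then $v'$ and $v''$ vanish beyond layer $k$ in the subspace solution. Since $P$ and $J$ are tridiagonal and $f$ is supported in layer 1, (22) shows that $w'$ and $w''$ vanish beyond layer $k+1$. No index there is violated, so none can be switched. This proves the claim. By (20),

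$$
D_k^2\ge2\sum_{j>k}a_j^2=\rho^{2k}D_0^2\qquad\text{for all }k<m. \qquad ∎
$$

The construction does not depend on how ties are treated. Adding a small positive constant to every entry of $f$ makes the $w$-variables beyond layer $k+1$ strictly positive and changes $\omega$ by an arbitrarily small amount. Thus the bound also holds, up to a factor arbitrarily close to one, for rules that may switch indices whose value is zero.
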